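\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Calibrating tests for spatial trends\\ from one realization on a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A goodness-of-fit test for a spatial trend has to be calibrated from the realization that is being tested. This work studies what can be achieved when the region is fixed and the correlation range is unrestricted, for linear trend models and isotropic Gaussian errors. Exact calibration destroys power. Any test whose level is asymptotically exact under small smooth perturbations of a Mat\'ern covariance has limiting power equal to its level, on average over certain analytic trends, whatever their amplitude. Conservative calibration is possible. Suppose that the spectral density is nonincreasing and nowhere steeper than a given power, that the nugget is arbitrary, and that the null model contains the polynomials of a corresponding degree. A bootstrap is constructed whose level is then guaranteed for every sample size and design. For quasi-uniform designs and a fixed bandwidth, it detects each smooth trend visible to the $L_2$-statistic at an amplitude within a trend-dependent constant of that needed by the Neyman--Pearson test with known covariance, uniformly over the class. If the spectral tail has exactly the given order, a suitably tuned critical value converges to the smallest constant compatible with validity over the class. For Mat\'ern errors of that order in dimension at most three, no valid test based on the residuals dominates the limiting power function. A necessary and sufficient condition for testability is also obtained for isotropic variogram families with free sill, range and nugget, in dimension at least two, when some linear trend is among the alternatives.
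\end{abstract}
\textit{Keywords:} Spatial trend, Goodness-of-fit test, Bootstrap calibration, Fixed-domain asymptotics, Admissibility

\section{Introduction}

Geostatistical data are usually split into a trend and a correlated error. To decide whether a parametric trend is adequate, one must know how much large-scale variation the error can produce on its own. With a single realization, this has to be inferred from data in which the trend is also unknown.

\citet{HM} proposed comparing a parametric and a nonparametric fit in an $L_2$-distance. Specification tests for dependent errors have been studied by \citet{BD}, \citet{Park}, \citet{MVa} and \citet{GQ}, among others. \citet{MVb} examined three calibrations of the $L_2$-test, all derived from the decorrelation bootstrap of \citet{Solow}. The first uses parametric residuals (PB), the second nonparametric residuals (NPB), and the third (CNPB) adds the bias correction of \citet{FF}; see also \citet{CP}. In one of their settings, with $400$ sites, NPB rejects a true model $27\%$ of the time at nominal level $5\%$, and PB never rejects a pronounced alternative. CNPB does much better, although its power does not grow with the sample size.

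Those experiments hold the covariance fixed on the unit square, with a range comparable to its side. The accompanying theory, in contrast, lets the range shrink to zero. The difference matters. On a fixed domain, trend and variogram estimators are generally inconsistent \citep{Lahiri,Stein}, and for $d\le3$ the range of a Mat\'ern covariance cannot be estimated consistently at all \citep{Zhang}. The experiments therefore leave open whether any calibration can be both reliable and powerful, and what the best one is.

This paper answers these questions for isotropic Gaussian errors under the assumptions of Section~\ref{sec:model}. Theorem~\ref{th:exact} shows that a null rejection rate tending to $\alpha$ throughout a flexible covariance class is the wrong target, because it is incompatible with detecting all large smooth trends. Theorem~\ref{th:iff} characterizes the variogram families for which a rejection rate of \emph{at most} $\alpha$ is compatible with that aim, when $d\ge2$ and the alternatives include a linear trend. Theorem~\ref{th:valid} gives, for a nonparametric spectral class, a bootstrap covariance that dominates the true one with prescribed probability, whatever the trend. Theorems~\ref{th:power} and~\ref{th:opt} establish the power and the optimality of the resulting test. For exponential errors with partial sill $c_e$ and range parameter $a_e$, the optimal limiting critical value is the one obtained by simulating from the \emph{linear} semivariogram $c_eh/a_e$, the tangent to the true semivariogram at the origin.

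The closest earlier work is in econometrics. \citet{Vog} constructed trend tests that remain valid for both stationary and unit-root time series. \citet{PP16} and \citet{PP18} showed how rich covariance classes can force size one or power zero on autocorrelation-robust tests, and gave conditions for size control. \citet{Dou} studied optimal inference on a mean under a bound on the steepness of the spectrum. \citet{MW22} obtained spatial confidence intervals for a scalar parameter from a worst-case exponential covariance and its principal components, given a bound on the average correlation. \citet{MW24} used L\'evy--Brownian fields to model strong spatial persistence. The ideas of a steepness restriction and of principal-component contrasts are borrowed from this literature. Spending part of the level on a confidence bound for a nuisance parameter follows \citet{BB}, and analytic continuation is a classical tool for similar tests \citep{Linnik}. What is added here is a finite-sample bound on the whole residual covariance matrix, with no bound on the range, together with matching power and impossibility results.

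Section~\ref{sec:model} introduces the model and the limits of calibration. The bootstrap is described in Section~\ref{sec:practice}, and its performance is analyzed in Section~\ref{sec:power}. Section~\ref{sec:disc} contains some discussion. All proofs are in the Appendix.

\section{Inference on a fixed domain}\label{sec:model}

A process is observed at distinct sites $s_1,\dots,s_n$ of $D=[0,1]^d$, which may depend on $n$:
\begin{equation}\label{eq:model}
Z_i=m(s_i)+\eps_i,\qquad \eps_i=Y(s_i)+\tau e_i .
\end{equation}
Here $Y$ is a centered stationary Gaussian field, the $e_i$ are independent standard normal variables, independent of $Y$, and $\tau^2\ge0$ is the nugget. The covariance matrix of $\eps$ is $\Sigma$. The problem is to test $H_0:m\in\M$, where $\M$ is a linear space of functions.

Functions are identified with their vectors of values at the sites. Let $\U_n\subset\R^n$ be the orthogonal complement of $\M$, and let $\Pi$ be the orthogonal projector onto $\U_n$, so that $\Pi Z$ is the vector of least squares residuals. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. A trend is called \emph{smooth} if it is the restriction of a $C^\infty$ function on $\R^d$.

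\subsection{Dependence structure}

Fix $\nu>0$, an upper bound on the smoothness of the errors, and put $p=d+2\nu$ and $r=\lfloor\nu\rfloor$. An isotropic spectral density $f$ corresponds to the covariance function $s\mapsto\int e^{i\omega\cdot s}f(|\omega|)\,d\omega$. Define
\[
\F_\nu=\Big\{f\ge0:\ \int_{\R^d}f(|\omega|)\,d\omega<\infty,\quad f(x)\text{ is nonincreasing},\quad x^pf(x)\text{ is nondecreasing}\Big\},
\]
and let $c_f=\lim_{x\to\infty}x^pf(x)\in[0,\infty]$.

The class $\F_\nu$ is an infinite-dimensional convex cone. It contains the Mat\'ern densities
\[
f_\kappa(x)=(\kappa^2+x^2)^{-p/2},\qquad\kappa>0,
\]
all Mat\'ern densities of smaller smoothness, and their integrable mixtures. In particular, $\F_{1/2}$ contains all exponential and nested exponential models, with arbitrary sills and ranges. For $f=cf_\kappa$ one has $c_f=c$, the microergodic parameter.

Let $Y_\kappa$ be a centered Gaussian field with density $f_\kappa$. The case of infinite range is the intrinsic field \citep{Math}
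\[
Y_0(s)=\int E_\omega(s)\,|\omega|^{-p/2}\,\mathcal W(d\omega),\qquad
E_\omega(s)=e^{i\omega\cdot s}-\mathbb I_{\{|\omega|\le1\}}\sum_{l=0}^r\frac{(i\omega\cdot s)^l}{l!},
\]
where $\mathcal W$ is Hermitian Gaussian white noise. Let $\Gamma$ be the covariance matrix of $\Pi Y_0$. Under assumption (A1) below,
\[
u'\Gamma u=\int|\hat u(\omega)|^2|\omega|^{-p}d\omega\quad(u\in\U_n),\qquad\text{where }\hat u(\omega)=\sum_lu_le^{i\omega\cdot s_l}.
\]
If $\nu=1/2$ and $Y$ has covariance $c_e\exp(-h/a_e)$ at distance $h$, then $\sqrt{c_f}\,Y_0$ has semivariogram $c_eh/a_e$.

\subsection{Test statistic}

For a kernel $K$, a bandwidth matrix $H$ and a weight $w$, let
\begin{equation}\label{eq:T}
T_n(Z)=\int_D(S_nZ)(x)^2w(x)\,dx,\qquad
(S_nZ)(x)=\frac{\sum_iK_H(s_i-x)(\Pi Z)_i}{\sum_iK_H(s_i-x)},
\end{equation}
with $K_H(s)=|H|^{-1}K(H^{-1}s)$ and $0/0=0$. Up to a deterministic factor, this is the statistic of \citet{MVb}, with ordinary least squares as the parametric fit. The following assumptions are used.

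\begin{enumerate}[{(A}1)]
\item $\M$ is a finite-dimensional space of continuous functions containing all polynomials of degree at most $r$.
\item $Y$ has a spectral density $f\in\F_\nu$, and $f$ and $\tau$ are not both zero.
\item The design is quasi-uniform: for a constant $C_0$, distinct sites are at least $C_0^{-1}n^{-1/d}$ apart, and each point of $D$ is within $C_0n^{-1/d}$ of a site. The empirical distribution of the sites converges weakly to a measure $\pi$.
\item $K$ is continuous and nonnegative with $K(0)>0$, $H$ is fixed, and $w$ is bounded and nonnegative. The functional $T$ defined below is not identically zero.
\end{enumerate}

Let $a(x,\cdot)$ be the residual of the $L_2(\pi)$-projection of $K_H(\cdot-x)/\int K_H(s-x)\,d\pi(s)$ onto $\M$. The limit of $T_n(g)$ is
\[
T(g)=\int_D\Big(\int a(x,s)g(s)\,d\pi(s)\Big)^2w(x)\,dx .
\]
A trend $g$ is \emph{visible} if $T(g)>0$. The $(1-\alpha)$ quantile of $T(Y_0)$ is denoted by $q_\alpha$, where $0<\alpha<1$.

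For $\nu<1$, the polynomials required in (A1) are just the constants. The null models and covariances simulated by \citet{MVb} satisfy (A1) and (A2) with $\nu=1/2$, and regular grids satisfy (A3). Assumptions (A3) and (A4) are not needed for the level of the proposed test.

\subsection{Limits of calibration}

The first result concerns arbitrary tests. It applies to PB, NPB and CNPB with any choice of tuning parameters.

\begin{theorem}\label{th:exact}
Let $f=cf_\kappa$ with $c,\kappa>0$, fix $\tau\ge0$, and let the sites in $D$ be arbitrary. Let $G$ be a centered stationary Gaussian field, independent of the errors, whose spectral density $f_G$ is one of the following:
\begin{enumerate}[(a)]
\item any nonzero, radial, compactly supported $C^\infty$ density;
\item $c(f_{\kappa'}-f_\kappa)$ with $0<\kappa'<\kappa$, provided that $d\le3$.
\end{enumerate}
Consider a sequence of tests whose rejection probability under $m=0$ and errors $(f+vf_G,\tau)$ tends to $\alpha$ for all $v$ in some nondegenerate interval of $(0,\infty)$. Let $\beta_n(g)$ be its power under $m=g$ and errors $(f,\tau)$. Then
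\[
\lim_{n\to\infty}\E\,\beta_n(tG)=\alpha\qquad\text{for every }t>0 .
\]
\end{theorem}

In case (a), $G$ is almost surely analytic, and it is visible under (A1), (A3) and (A4). Differentiation shows that $f+vf_G\in\F_\nu$ for small $v$. Thus exactness under arbitrarily \emph{small} perturbations of the covariance removes all average power against arbitrarily \emph{large} trends. In case (b) with $\nu=1/2$ and $v<1$, the perturbed covariances are sums of two exponential structures, so the obstruction already occurs in a standard parametric model.

One must therefore accept a level of at most $\alpha$. The next result says when this is enough.

\begin{theorem}\label{th:iff}
Let $d\ge2$, assume \textnormal{(A1)} with $r=0$, \textnormal{(A3)} and \textnormal{(A4)}, and suppose that some linear function is visible. Let $\mathcal G$ be any nonempty family of semivariograms of mean-square continuous, stationary, isotropic fields, closed under $\gamma\mapsto\sigma^2\gamma(\cdot/a)$ for $\sigma\ge0$ and $a>0$. In \eqref{eq:model}, let $Y$ have semivariogram $\gamma\in\mathcal G$. The following statements are equivalent.
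\begin{enumerate}[(i)]
\item There are $L\ge1$ and $\vartheta\in(0,1)$ such that $\gamma(h')\le L\max(1,h'/h)^{2\vartheta}\gamma(h)$ for all $\gamma\in\mathcal G$ and $h,h'>0$.
\item There are tests, unchanged by adding a constant to the data, that have level at most $\alpha$ for all $n$, $\gamma$ and $\tau$, and whose power satisfies $\lim_{t\to\infty}\liminf_{n}\beta_n(tg)=1$ for all $\gamma$, $\tau$ and all smooth visible $g$.
\end{enumerate}
\end{theorem}

Every semivariogram satisfies $\gamma(2h)\le4\gamma(h)$, so (i) asks for a uniform improvement on quadratic growth. It holds for every family of concave semivariograms, including the exponential and spherical ones. It fails for the Gaussian and rational quadratic families. The definition of $\F_\nu$ is a spectral restriction of the same kind, and it is precise enough to give sharp critical values.

\section{Calibration proposal in practice}\label{sec:practice}

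Like CNPB, the proposed bootstrap decorrelates with one covariance matrix and recorrelates with another. Here neither matrix is fitted. The first has a short range and the second an infinite range, and only a scale factor is taken from the data. This is done at several resolutions, and the smallest critical value is kept.

\subsection{Bootstrap algorithm}

Let $\Lambda_j$ be the covariance matrix at the sites of $Y_j$, the Mat\'ern field with $\kappa=j$. Let $B_R$ be the ball of radius $R$ in $\R^d$, and let $J_R$ be the matrix with entries $\int_{B_R}e^{i\omega\cdot(s_k-s_l)}d\omega$. Choose $N>0$ such that
\begin{equation}\label{eq:N}
\tfrac12|B_R|\,I\preceq J_R\preceq2|B_R|\,I\qquad\text{for all }R\ge N .
\end{equation}
Such an $N$ exists for every design, because $J_R/|B_R|\to I$. Under (A3) it can be, and is, taken of order $n^{1/d}$ (Lemma~\ref{lem:design}). With $\|\cdot\|$ the operator norm, put
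\[
\eta_j=2|B_N|\,j^{-p}+4\|\Lambda_j\| .
\]
Assume that $\dim\U_n\ge2$, and fix $\delta\in(0,\alpha)$.

\medskip\noindent\textbf{Algorithm 1.} Carry out Steps 1--3 for every integer $j\ge1$ with $2^j\le\dim\U_n$.
\begin{enumerate}
\item Find the $2^j$ largest eigenvalues $\lambda_{jl}$ of $\Pi\Lambda_j\Pi$, with orthonormal eigenvectors $u_{jl}$. Compute $W_j(Z)=\sum_{l\le2^j}(u_{jl}'Z)^2/\lambda_{jl}$.
\item Set $\hat b_j=W_j(Z)/x_j$, where $x_j$ is the $\delta/\{j(j+1)\}$ quantile of the $\chi^2$ distribution with $2^j$ degrees of freedom.
\item Set $\hat\Sigma_j=\hat b_j(\Gamma+\eta_j\Pi)$. Let $\hat q_j$ be the $(1-\alpha+\delta)$ quantile of $T_n(\eps^*)$, for bootstrap errors $\eps^*\sim N(0,\hat\Sigma_j)$.
\item Reject $H_0$ if $T_n(Z)>\hat q=\min_j\hat q_j$.
\end{enumerate}
Bootstrap quantiles are understood as exact, without Monte Carlo error.

\subsection{Level of the test}

\begin{theorem}\label{th:valid}
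Assume \textnormal{(A1)} and \textnormal{(A2)}. For every design with $\dim\U_n\ge2$ and every trend $m$, whether or not $H_0$ holds,
\[
\PP\big(\Pi\Sigma\Pi\preceq\hat\Sigma_j\text{ for all }j\big)\ge1-\delta,
\qquad
\PP\big(T_n(Z-m)>\hat q\big)\le\alpha .
\]
In particular, the test has level at most $\alpha$. The same holds if $T_n(z)$ is replaced, here and in Algorithm~1, by the square of any fixed seminorm of $\Pi z$.
\end{theorem}

The first inequality rules out, with probability $1-\delta$, the underestimation of variability that affects residual-based resampling. The last assertion covers supremum norms and maxima over bandwidths. It also gives simultaneous confidence bands for the smoothed departure $S_nm$, with no assumption on $m$.

\section{Power study}\label{sec:power}

\subsection{Effect of the unknown covariance}

A trend is called \emph{smoother than the errors} if it is the restriction of a function in the H\"older class $C^s(\R^d)$ for some $s>\nu$.

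\begin{theorem}\label{th:power}
Assume \textnormal{(A1)--(A4)}. Let $m=m_0+tg$, where $m_0\in\M$ and $g$ is smoother than the errors.
\begin{enumerate}[(a)]
\item Fix $\delta$ and let $g$ be visible. There are $C_g$ and $n_0$, not depending on $f$, $\tau$, $m_0$ or $t$, such that for $n\ge n_0$,
\[
\PP(H_0\text{ is not rejected})\le2\exp\Big(-\frac{t^2}{C_g\,\E T_n(\eps)}\Big).
\]
If $g$ is smooth, this probability is also at most $2\exp(-t^2g'\Sigma^{-1}g/C_g)$.
\item Fix $m$, $\tau$ and $f$ with $0<c_f<\infty$. For fixed $\delta$, $\hat q\le c_fq_{\alpha-\delta}+o_p(1)$. If $\delta=\delta_n\to0$ with $\delta_n\ge1/n$, then $\hat q\to c_fq_\alpha$ in probability, and the rejection probability tends to
\begin{equation}\label{eq:beta}
\beta^*(m)=\PP\big(T(m+Y)>c_fq_\alpha\big).
\end{equation}
\end{enumerate}
\end{theorem}

The Neyman--Pearson test that knows $\Sigma$, $m_0$ and $tg$ has type II error $\Phi\{z_{1-\alpha}-|t|(g'\Sigma^{-1}g)^{1/2}\}$. By part (a), not knowing the covariance costs at most a constant factor in amplitude for each smooth visible $g$. The covariance may change with $n$, so the bound covers fixed, shrinking and growing ranges at once. If $\|\Sigma\|$ stays bounded, then $\E T_n(\eps)=O(1/n)$, and amplitudes of order $n^{-1/2}$ are detected.

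The smoothness threshold $\nu$ cannot be lowered. Since $f+t^2f_1\in\F_\nu$, every test valid over $\F_\nu$ has average power at most $\alpha$ against the trends $tY_1$, and these are H\"older of every order below $\nu$.

\subsection{Optimality}

The limit $c_fq_\alpha$ is the critical value for infinite range. Under Mat\'ern errors $cf_\kappa$, the null rejection probability $\beta^*(0)$ tends to $\alpha$ as $\kappa\to0$, but it can be far below $\alpha$ for short ranges. This slack cannot be removed for free.

\begin{theorem}\label{th:opt}
Assume \textnormal{(A1)--(A4)}, and fix $\tau$ and $f\ne0$.
\begin{enumerate}[(a)]
\item Let $\tilde q_n(Z)$ be any critical values such that $\limsup_n\PP(T_n(Z)>\tilde q_n)\le\alpha$ under $m=0$ and errors $(\bar f,\tau)$, for each $\bar f\in\F_\nu$. Suppose that $\PP(\tilde q_n\le q)\to1$ under $m=0$ and errors $(f,\tau)$, for a finite constant $q$. Then $c_f<\infty$ and $q\ge c_fq_\alpha$.
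\item Let $d\le3$ and $f=cf_\kappa$. Consider any sequence of tests based on $\Pi Z$ whose null rejection probability has upper limit at most $\alpha$ under errors $(cf_{\kappa'},\tau)$, for each $\kappa'>0$. Let $\beta_n$ be its power function under errors $(f,\tau)$. If $\liminf_n\beta_n(g)\ge\beta^*(g)$ for all smooth $g$, then $\beta_n(g)\to\beta^*(g)$ for all smooth $g$, including $g=0$.
\end{enumerate}
\end{theorem}

When $c_f<\infty$, part (a) shows that Algorithm~1, tuned as in Theorem~\ref{th:power}(b), has the smallest constant limit available to a calibration valid over $\F_\nu$. In part (b), the competitor need not use $T_n$. It may know the Mat\'ern form, $\nu$, $c$ and $\tau$, and it is compared with Algorithm~1 at a single range. Even so, if it gains power against one smooth trend, or brings its null rejection rate closer to $\alpha$, it must lose power against another smooth trend.

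\section{Discussion}\label{sec:disc}

On a fixed domain, one realization does not determine the large-scale variability of the errors. Under a steepness restriction it does provide an upper confidence bound for that variability. Using this bound keeps the level in finite samples and costs at most a constant factor in detectable amplitude. Theorems~\ref{th:exact} and~\ref{th:opt} show that some conservativeness is a feature of the problem itself.

These conclusions do not contradict the good performance of CNPB reported for particular trends and covariances. They show that neither CNPB nor any other test can be asymptotically exact over $\F_\nu$ and also detect every large smooth departure. The individual limit laws of PB, NPB and CNPB have not been derived here.

Several restrictions remain. The errors are Gaussian, the null model is linear, and the bound $\nu$ must be supplied. Choosing $\nu$ too large preserves Theorems~\ref{th:valid} and~\ref{th:power}(a), as long as (A1) holds, but it gives $c_f=\infty$, so Theorem~\ref{th:power}(b) no longer applies. The constant $C_g$ has not been optimized, and no simulations are reported. Isotropy and stationarity can be relaxed by a known factor: if $\Sigma_0\preceq\Sigma\preceq L\Sigma_0$ for some $\Sigma_0$ satisfying (A2), the proof of Theorem~\ref{th:valid} shows that $L\hat q$ is a valid critical value.

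\section*{Appendix. Proofs of the theorems}

\subsection*{Preliminaries}

Three known results are used.
\begin{enumerate}[{(F}1)]
\item If $X$ is a centered Gaussian vector and $X'$ is independent of $X$, then any seminorm of $X+X'$ is stochastically at least as large as that of $X$ \citep{And}.
\item On a separable Hilbert space, the centered Gaussian processes with covariance operators $I$ and $I+\Delta$, $\Delta\succeq0$, have equivalent laws if and only if $\Delta$ is Hilbert--Schmidt. For $0\preceq\Delta'\preceq\Delta$, the total variation distance between the laws with covariances $I+\Delta'$ and $I+\Delta$ is at most $\|\Delta-\Delta'\|_{\rm HS}$. Shifting the first process by an element of the space gives an equivalent law, which depends continuously on the shift in total variation. These are the Feldman--H\'ajek and Cameron--Martin theorems \citep{Bog}, combined with Pinsker's inequality.
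\item For $d\le3$ and $\kappa,\kappa'>0$, the laws of $Y_\kappa$ and $Y_{\kappa'}$ on $D$ are equivalent \citep[Theorem 2]{Zhang}.
\end{enumerate}

For a function $z(s)=\int e^{i\omega\cdot s}\tilde z(\omega)\,d\omega$, put $\|z\|_\kappa^2=\int|\tilde z|^2(\kappa^2+|\omega|^2)^{p/2}d\omega$. The Cauchy--Schwarz inequality gives $|u'z|^2\le\|z\|_\kappa^2\int|\hat u|^2f_\kappa$. Now $W_j(z)$ is the maximum of $(u'z)^2/u'\Lambda_ju$ over the span of the $u_{jl}$, which lies in $\U_n$. Hence, for real $z$,
\begin{equation}\label{eq:W}
W_j(z)\le z'\Lambda_j^{-1}z\le\|z\|_j^2\le j^p\|z\|_1^2,\qquad W_j(z)\le|z|^2/\lambda_j^-,
\end{equation}
where $|z|$ is the Euclidean norm at the sites and $\lambda_j^-=\min_{l\le 2^j}\lambda_{jl}$.

Fix $\psi_0\in C_c^\infty(\R^d)$ equal to one on $D$. For $\kappa\ge1$,
\begin{equation}\label{eq:E}
\|\psi_0E_\omega\|_\kappa^2\le C(\kappa+|\omega|)^p\min(1,|\omega|)^{2r+2}.
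\end{equation}
For $|\omega|>1$ this follows by translating $\tilde\psi_0$. For $|\omega|\le1$, every derivative of $E_\omega$ of a fixed order is $O(|\omega|^{r+1})$ on the support of $\psi_0$. Also, $\int\min(1,|\omega|)^{2r+2}|\omega|^{-p}d\omega<\infty$, because $0<\nu<r+1$.

Under (A1), (A3) and (A4), $\pi$ has support $D$. The normalized denominators in \eqref{eq:T} converge uniformly to a positive function, and the normalized Gram matrix of a basis of $\M$ has a nonsingular limit. Therefore $(S_nz)(x)=n^{-1}\sum_ia_n(x,s_i)z_i$, with $a_n\to a$ uniformly and $a$ continuous. Computing second moments gives
\begin{equation}\label{eq:conv}
\E T_n(e)\le C/n,\qquad T_n(X)\to T(X)\ \text{ in }L_1,
\end{equation}
for every mean-square continuous field $X$.

If $X=Y_0$, or if $X$ is a centered stationary Gaussian field whose spectral density is positive on an open set, then $\E T(X)>0$. Indeed, the Fourier transform of a nonzero measure $a(x,\cdot)\,d\pi$ is analytic and not identically zero. So $T(X)$ is a nontrivial weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous, and strictly increasing on $(0,\infty)$. Likewise $T(g+X)$ has no atoms. Finally, modulo polynomials, $Y_0$ is distributed as $Y_\kappa$ plus an independent field with density $|\omega|^{-p}-f_\kappa$. By dominated convergence, $T(Y_\kappa)\to T(Y_0)$ in distribution as $\kappa\to0$.

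The first lemma shows that a single scalar controls the covariance from both sides.

\begin{lemma}\label{lem:sand}
Assume \textnormal{(A1)} and \textnormal{(A2)}, and let $b_j$ be the largest $b$ such that $b\Lambda_j\preceq\Sigma$. Then
\[
b_j\ge j^pf(j)\qquad\text{and}\qquad\Pi\Sigma\Pi\preceq b_j(\Gamma+\eta_j\Pi).
\]
The first inequality does not use \textnormal{(A1)}.
\end{lemma}

\begin{proof}
The two monotonicity conditions give $f(x)\ge j^pf(j)\max(j,x)^{-p}\ge j^pf(j)f_j(x)$, which is the first inequality. With $f^N=\min\{f,f(N)\}$, they also give
\begin{equation}\label{eq:split}
f(x)\le j^pf(j)\,x^{-p}+f(j)\,\mathbb I_{\{x\le N\}}+f^N(x).
\end{equation}
The three terms cover the cases $x\le j$, $j<x\le N$ and $x>N$, respectively.

The function $f^N(|\omega|)$ is a mixture of indicators of balls $B_R$ with $R\ge N$. Let $\Sigma^N$ be the covariance matrix for $(f^N,\tau)$, and put $\mu=\tau^2+\int f^N(|\omega|)\,d\omega$. By \eqref{eq:N}, $\frac12\mu I\preceq\Sigma^N\preceq2\mu I$. Therefore $\Sigma\succeq\Sigma^N\succeq\mu\Lambda_j/(2\|\Lambda_j\|)$, and so $\mu\le2\|\Lambda_j\|b_j$. For $u\in\U_n$, \eqref{eq:split} now yields
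\[
u'\Sigma u\le b_j\,u'\Gamma u+2|B_N|\,j^{-p}b_j|u|^2+4\|\Lambda_j\|b_j|u|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
Assume \textnormal{(A2)} with $f\ne0$. Let $\Sigma_G$ be the covariance matrix of a bounded, compactly supported spectral density $f_G$. Then $\operatorname{tr}(\Sigma^{-1}\Sigma_G)$ is bounded uniformly over all designs in $D$.
\end{lemma}

\begin{proof}
One has $f(1)>0$ and $\Sigma\succeq f(1)\Lambda_1$. Applying \eqref{eq:W} to real and imaginary parts bounds the trace by $f(1)^{-1}\int\|\psi_0e^{i\omega\cdot}\|_1^2\,f_G(|\omega|)\,d\omega<\infty$.
\end{proof}

\begin{lemma}\label{lem:design}
Under \textnormal{(A1)} and \textnormal{(A3)}, condition \eqref{eq:N} holds with $N=C_1n^{1/d}$ for a constant $C_1$. For $n$ large, uniformly in $j$ with $2^j\le\sqrt n$:
\begin{enumerate}[(i)]
\item $\eta_j\le Cnj^{-p}$;
\item $\lambda_j^-\ge C^{-1}n2^{-jp/d}$;
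\item $\E W_j(Y_0)\le(1+j^{-2})^{p/2}2^j+Cj^{2p}$;
\item if $g$ is smoother than the errors, then $2^{-j}W_j(g)\le C_gj^p2^{-2j(s-\nu)/d}$ for some $s>\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose radial $C_c^\infty$ functions $0\le\psi_-\le\mathbb I_{B_1}\le\psi_+$ with $\int\psi_-\ge\frac34|B_1|$ and $\int\psi_+\le\frac32|B_1|$. The covariance matrices of the densities $R^{-d}\psi_\pm(\omega/R)$ enclose $R^{-d}J_R$. Their diagonal entries are $\int\psi_\pm$, and their other entries are $O\{(R|s_k-s_l|)^{-d-1}\}$. By separation of the sites, the absolute off-diagonal row sums are $O\{(Rn^{-1/d})^{-d-1}\}$. Gershgorin's theorem gives \eqref{eq:N}.

(i) One has $f_j(x)\le j^{-p}\mathbb I_{\{x\le N\}}+\max(N,x)^{-p}$. The last term is a mixture of indicators of balls of radius at least $N$. Thus $\|\Lambda_j\|\le C(j^{-p}N^d+N^{d-p})\le Cnj^{-p}$, since $j\le N$.

(ii) Let $k=\lceil(2^j+\dim\M)^{1/d}\rceil$, and divide $D$ into $k^d$ equal cubes $Q$ with centers $x_Q$. By (A3), the concentric cube with one third of the side of $Q$ contains $n_Q\ge C^{-1}nk^{-d}$ sites. Given $\theta\in\R^{k^d}$, let $u$ equal $\theta_Q/n_Q$ at those sites and zero elsewhere. Then $|u|^2\le Ck^d|\theta|^2/n$.

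Take an even $C^\infty$ function $0\le\psi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac16,\frac16]^d$. Put $z(s)=\sum_Q\theta_Q\psi\{k(s-x_Q)\}$, so that $u'z=|\theta|^2$. The summands have disjoint supports and $j\le Ck$, whence
\[
\|z\|_j^2\le Ck^p\int|\tilde z|^2(1+|\omega|^2/k^2)^{\lceil p/2\rceil}d\omega\le Ck^{p-d}|\theta|^2 .
\]
It follows that $u'\Lambda_ju\ge(u'z)^2/\|z\|_j^2\ge C^{-1}nk^{-p}|u|^2$. The vectors $u$ of this form that lie in $\U_n$ make up a space of dimension at least $2^j$. The min--max principle gives (ii).

(iii) Write
\[
\E W_j(Y_0)=\int\sum_l\frac{|\hat u_{jl}(\omega)|^2}{\lambda_{jl}}\,|\omega|^{-p}d\omega .
\]
On $|\omega|>j^2$ one has $|\omega|^{-p}\le(1+j^{-2})^{p/2}f_j$, and $\int|\hat u_{jl}|^2f_j=\lambda_{jl}$. This gives the first term. On $|\omega|\le j^2$, the sum over $l$ is at most $\|\psi_0E_\omega\|_j^2$ by \eqref{eq:W}, because the $u_{jl}$ annihilate polynomials of degree at most $r$. Then \eqref{eq:E} gives the second term.

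(iv) After multiplying by $\psi_0$ and decreasing $s$, assume that $\nu<s<p/2$, that $s$ is not an integer, and that $g$ lies both in $C^s$ and in the $L_2$-Sobolev space of order $s$. With $k$ and $\psi$ as in (ii), define $g_1$ by $\tilde g_1(\omega)=\tilde g(\omega)\psi(\omega/k)$. Then $\|g_1\|_1^2\le C_gk^{p-2s}$. The associated convolution kernel has integral one and vanishing moments of all positive orders, so $\|g-g_1\|_\infty\le C_gk^{-s}$. By \eqref{eq:W} and (ii),
\[
W_j(g)\le2W_j(g_1)+2W_j(g-g_1)\le C_gj^pk^{p-2s}.
\]
Since $k^d\asymp2^j$ and $p=d+2\nu$, this is (iv).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:exact}}

Let $\mu_1,\dots,\mu_n\ge0$ be the eigenvalues of $\Sigma^{-1}\Sigma_G$, where $\Sigma_G$ is the covariance matrix of $G$. Then $\sum_l\mu_l^2\le C$ uniformly in $n$. In case (a), this follows from Lemma~\ref{lem:trace}. In case (b), (F2) and (F3) show that the form $\int|\hat u|^2f_G$ is Hilbert--Schmidt relative to $\int|\hat u|^2f$ on finitely supported measures on $D$. By the min--max principle, restricting to the sites and adding a nugget can only decrease the relative eigenvalues.

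Let $F_n(v)$ be the rejection probability when $Z\sim N(0,\Sigma+v\Sigma_G)$. It is the null rejection probability under $(f+vf_G,\tau)$, and it also equals $\E\beta_n(\sqrt v\,G)$. After a linear change of coordinates,
\[
F_n(v)=\int\varphi_n(y)\prod_l\{2\pi(1+v\mu_l)\}^{-1/2}\exp\Big\{-\frac{y_l^2}{2(1+v\mu_l)}\Big\}dy,\qquad0\le\varphi_n\le1 .
\]
This formula is holomorphic on $\operatorname{Re}v>0$. With $\zeta=1+v\mu_l$, the modulus of the $l$th factor has integral
\[
\Big(\frac{|\zeta|}{\operatorname{Re}\zeta}\Big)^{1/2}
=\Big\{1+\Big(\frac{\operatorname{Im}\zeta}{\operatorname{Re}\zeta}\Big)^2\Big\}^{1/4}\le\exp(|v|^2\mu_l^2/4).
\]
Hence $|F_n(v)|\le\exp(C|v|^2/4)$ for all $n$. The sequence is locally bounded and converges to $\alpha$ on an interval. By Vitali's theorem, it converges to $\alpha$ on the whole half-plane. Take $v=t^2$.\qed

\subsection*{Proof of Theorem~\ref{th:iff}}

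\emph{(i) implies (ii).} For each $j\ge1$ for which this is possible, choose two sites at a distance in $[2^{-j-1},2^{-j}]$, and let $D_j$ be the difference of the two observations. The function $\tau^2+\gamma$ satisfies the inequality in (i). The weights $a_n(x,s_i)$ sum to zero, so
\[
\E T_n(\eps)\le A_n\max_{k\ne l}\{\tau^2+\gamma(|s_k-s_l|)\}\le CA_n4^{j\vartheta}\operatorname{Var}(D_j),
\]
where $A_n=\int\{n^{-1}\sum_i|a_n(x,s_i)|\}^2w(x)\,dx$ is bounded. If $\E T_n(\eps)=0$, the test below never rejects under $H_0$, so assume that it is positive.

Whatever the mean of $D_j$, one has $\PP\{D_j^2<y\operatorname{Var}(D_j)\}\le\sqrt y$. Take $y=[\alpha/\{2j(j+1)\}]^2$ and sum over $j$. Markov's inequality also gives $\PP\{T_n(\eps)>(2/\alpha)\E T_n(\eps)\}\le\alpha/2$. Thus, for a constant $C'$ depending only on $\alpha$, $L$ and $d$, the test that rejects when
\[
T_n(Z)>C'A_nj^44^{j\vartheta}D_j^2\quad\text{for some }j
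\]
has level at most $\alpha$.

Under $m=tg$, the squared mean of $D_j$ is at most $C_gt^24^{-j}$. Since $j^44^{j(\vartheta-1)}\to0$, one can fix $j$ such that the right-hand side is at most $t^2T(g)/8+O_p(1)$, with the last term free of $t$. This $j$ is available for all large $n$. The left-hand side is at least $t^2T(g)/4-T_n(\eps)$ for large $n$. This proves (ii).

\emph{(ii) implies (i).} Write $\gamma(h)=\int\{1-\Omega(hx)\}\,\mu(dx)$, where $\mu$ is the radial spectral measure and $\Omega(x)=\E\cos(xU_1)$, with $U$ uniform on the unit sphere. For $d\ge2$, $1-\Omega(x)\asymp x^2/(1+x^2)$. Thus, with constants depending only on $d$,
\[
\gamma(h)\asymp V(h)=\int\frac{h^2x^2}{1+h^2x^2}\,\mu(dx).
\]
The function $V$ is nondecreasing. Suppose that for some $\lambda>1$ the supremum of $V(\lambda h)/\{\lambda^2V(h)\}$, over $h>0$ and nonzero $\gamma\in\mathcal G$, is less than one. Iterating this bound gives (i).

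If (i) fails, take $\lambda=k^2$ and rescale the range and the sill. This gives $\gamma_k\in\mathcal G$ with $V_k(1/k)=k^{-2}$ and $V_k(k)\ge(1-1/k)k^2$. Then $\varrho_k(dx)=x^2(1+x^2/k^2)^{-1}\mu_k(dx)$ is a probability measure, and
\[
\int\frac{1+x^2/k^2}{1+k^2x^2}\,\varrho_k(dx)\ge1-\frac1k .
\]
The integrand is at most one, decreases in $x$, and tends to zero for each $x>0$. So $\varrho_k$ converges weakly to the point mass at zero, and
\[
\gamma_k(h)=\int\{1-\Omega(hx)\}(x^{-2}+k^{-2})\,\varrho_k(dx)\longrightarrow\frac{h^2}{2d}.
\]

Fix $n$ and $t$, and consider the null laws with semivariogram $dt^2\gamma_k$ and $\tau=1$. Modulo constants, they converge in total variation to the law of $(t\,\xi\cdot s_i+e_i)_i$, with $\xi\sim N(0,I_d)$. Hence the tests in (ii) satisfy $\E\beta_n(t\,\xi\cdot s)\le\alpha$ for all $n$ and $t$, under $\gamma=0$ and $\tau=1$. The trend $\xi\cdot s$ is almost surely visible. Fatou's lemma contradicts the power requirement in (ii).\qed

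\subsection*{Proof of Theorem~\ref{th:valid}}

The vector $(u_{jl}'Z/\sqrt{\lambda_{jl}})_l$ is Gaussian with covariance at least $b_jI$. It is distributed as a $N(0,b_jI)$ vector plus an independent vector that carries the mean. By (F1), for every trend,
\begin{equation}\label{eq:chi}
W_j(Z)\text{ is stochastically at least }b_j\chi^2_{2^j}.
\end{equation}
So the event $\mathcal E=\{\hat b_j\ge b_j\text{ for all }j\}$ has probability at least $1-\sum_j\delta/\{j(j+1)\}\ge1-\delta$. On $\mathcal E$, Lemma~\ref{lem:sand} gives $\Pi\Sigma\Pi\preceq\hat\Sigma_j$ for all $j$.

Let $q$ be the $(1-\alpha+\delta)$ quantile of $T_n(\eps)$. By (F1), $\hat q\ge q$ on $\mathcal E$. Therefore $\PP(T_n(\eps)>\hat q)\le\delta+(\alpha-\delta)=\alpha$. Under $H_0$, $T_n(Z)=T_n(\eps)$. The only property of $T_n(z)$ used is that it is a squared seminorm of $\Pi z$.\qed

\subsection*{Proof of Theorem~\ref{th:power}}

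Write $\hat q_j=\hat b_j\bar q_j$, where $\bar q_j$ is the $(1-\alpha+\delta)$ quantile of $T_n(Y_0+\sqrt{\eta_j}\,e)$. The Chernoff bound $\PP(\chi_k^2\le k-2\sqrt{ky})\le e^{-y}$ gives
\begin{equation}\label{eq:x}
2^{-j}x_j\ge1-2\big[2^{-j}\log\{j(j+1)/\delta\}\big]^{1/2}.
\end{equation}

(a) By \eqref{eq:conv}, Lemma~\ref{lem:design}(i) and Markov's inequality, there is a constant $\bar q$ such that $\bar q_j\le\bar q$ whenever $n$ is large and $2^j\le\sqrt n$. By Lemma~\ref{lem:design}(iv) and \eqref{eq:x}, one can fix $j$, and then $n_0$, such that for $n\ge n_0$,
\[
2\bar q\,W_j(g)/x_j\le T(g)/8,\qquad T_n(g)\ge T(g)/2 .
\]
These choices do not involve the law of the errors. They give
\[
\hat q\le t^2T(g)/8+2\bar q\,W_j(\eps)/x_j,\qquad T_n(Z)\ge t^2T(g)/4-T_n(\eps).
\]
Failure to reject therefore implies $\Xi\ge t^2T(g)/8$, where $\Xi=T_n(\eps)+2\bar q\,W_j(\eps)/x_j$.

Lemma~\ref{lem:sand} with index $1$ yields
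\[
\E T_n(\eps)\le b_1\{\E T_n(Y_0)+\eta_1\E T_n(e)\},\qquad
\E W_j(\eps)\le b_1\{\E W_j(Y_0)+\eta_12^j/\lambda_j^-\}.
\]
By \eqref{eq:conv} and Lemma~\ref{lem:design}, $\E\Xi\le C_gb_1$. The variable $\Xi/\E\Xi$ is a convex combination of $\chi_1^2$ variables, so Jensen's inequality gives $\E\exp\{\Xi/(4\E\Xi)\}\le\sqrt2$. After enlarging $C_g$, the probability of not rejecting is at most $2\exp\{-t^2/(C_gb_1)\}$.

Finally, $\Sigma\succeq b_1\Lambda_1$ implies $\E T_n(\eps)\ge b_1\E T_n(Y_1)\ge b_1/C$ for large $n$. For smooth $g$, it also implies $g'\Sigma^{-1}g\le\|\psi_0g\|_1^2/b_1$, by \eqref{eq:W}. These two upper bounds on $b_1$ give the two assertions.

(b) Choose $j=j_n$ with $\log^2n\le2^j<2\log^2n$. Since $f(x)\le c_fx^{-p}$, Lemma~\ref{lem:design} gives
\[
2^{-j}\E W_j(\eps)\le c_f2^{-j}\E W_j(Y_0)+\tau^2/\lambda_j^-\le c_f+o(1).
\]
On the other hand, \eqref{eq:chi} and $b_j\ge j^pf(j)\to c_f$ show that $(c_f-2^{-j}W_j(\eps))_+\to0$ in $L_1$. Together these imply $2^{-j}W_j(\eps)\to c_f$ in probability. The same limit holds for $2^{-j}W_j(Z)$, by Lemma~\ref{lem:design}(iv) and the triangle inequality for $W_j^{1/2}$.

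By \eqref{eq:x}, $2^{-j}x_j\ge1-o(1)$ under either choice of $\delta$. Since $\eta_j/n\to0$, \eqref{eq:conv} shows that $\bar q_j\to q_{\alpha-\delta}$ for fixed $\delta$, and that $\bar q_j\to q_\alpha$ when $\delta_n\to0$. As $\hat q\le\hat q_j$, this proves the upper bounds.

For the lower bound, let $\delta_n\to0$. By (F1), every $\bar q_j$ is at least the corresponding quantile of $T_n(Y_0)$, which tends to $q_\alpha$. Fix $j_0$. On $\mathcal E$, whose probability tends to one, $\hat b_j\ge j_0^pf(j_0)$ for all $j\ge j_0$. For each $j<j_0$, one has $x_j\to0$ and $b_j\ge j^pf(j)>0$, so $\hat b_j\to\infty$ in probability by \eqref{eq:chi}. Thus $\hat q\ge j_0^pf(j_0)q_\alpha-o_p(1)$. Letting $j_0\to\infty$ gives $\hat q\to c_fq_\alpha$, and \eqref{eq:beta} follows from \eqref{eq:conv}.\qed

\subsection*{Proof of Theorem~\ref{th:opt}}

(a) Take $0<c'<c_f$ and $\kappa>0$, and let $\bar f=\max(f,c'f_\kappa)$. Then $\bar f\in\F_\nu$, and $\bar f-f$ is bounded with compact support. By Lemma~\ref{lem:trace}, the Kullback--Leibler divergence $\mathrm{KL}(\bar P_n\|P_n)$ between the null laws under $\bar f$ and $f$ is bounded. The inequality
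\[
\bar P_n(A)\log\{1/P_n(A)\}\le\mathrm{KL}(\bar P_n\|P_n)+\log2
\]
then shows that $\bar P_n(\tilde q_n\le q)\to1$. Validity under $\bar f$, (F1) and \eqref{eq:conv} give $\PP(c'T(Y_\kappa)>q)\le\alpha$. Letting $\kappa\to0$ gives $q\ge c'q_\alpha$. Now let $c'\uparrow c_f$.

(b) Rescale so that $c=1$.

\emph{Step 1: the limit experiment.} Let $\U$ be the space of finitely supported signed measures on $D$ that annihilate $\M$. Let $\mathcal H$ be its completion for the squared norm $\int|\hat u|^2f_\kappa$. For $0\le\kappa'\le\kappa$, let $Q_{\kappa'}$ be the law of $(\int Y_{\kappa'}\,du)_{u\in\U}$. Its covariance is $I+\Delta_{\kappa'}$, where $\Delta_{\kappa'}$ is the form $\int|\hat u|^2(f_{\kappa'}-f_\kappa)$ and $f_0(x)=x^{-p}$. One has
\[
f_0-f_\kappa\le C(f_{\kappa/2}-f_\kappa)+f_0\,\mathbb I_{\{x\le1\}},
\]
since both differences are of exact order $x^{-p-2}$ on $[1,\infty)$. The first term on the right defines a Hilbert--Schmidt operator on $\mathcal H$, by (F2) and (F3). The second has trace at most $\int_{|\omega|\le1}\|\psi_0E_\omega\|_\kappa^2|\omega|^{-p}d\omega$, which is finite by \eqref{eq:E}. So $\Delta_0$ is Hilbert--Schmidt. It is injective, because $f_0>f_\kappa$ everywhere.

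Let $\mu_l>0$ be the eigenvalues of $\Delta_0$, with orthonormal eigenbasis $(h_l)$. The laws $Q_{\kappa'}$ are all equivalent. The coordinates $X_l$ associated with the $h_l$ generate the $\sigma$-field up to null sets. They are independent $N(0,1)$ under $Q_\kappa$ and independent $N(0,1+\mu_l)$ under $Q_0$. The operator $A=\Delta_0-\Delta_{\kappa'}$ satisfies $0\preceq A\preceq\Delta_0$ and tends weakly to zero as $\kappa'\to0$. By dominated convergence,
\[
\|A\|_{\rm HS}^2\le\operatorname{tr}(A\Delta_0)=\sum_l\mu_l\langle Ah_l,h_l\rangle\to0 .
\]
Thus $Q_{\kappa'}\to Q_0$ in total variation.

A smooth trend $g$ defines a bounded functional $u\mapsto\int g\,du$ on $\mathcal H$, and hence a shift $x(g)\in\ell_2$ of the coordinates. These shifts are dense in $\ell_2$. Indeed, an element of $\mathcal H$ is a tempered distribution, and it vanishes if it annihilates $C_c^\infty(\R^d)$.

\emph{Step 2: the limit test.} Integrating out the nugget turns the $n$th test into a $[0,1]$-valued function of finitely many contrasts. By weak-star compactness in $L_\infty(Q_\kappa)$, every subsequence has a further subsequence converging to some $\varphi$ with $0\le\varphi\le1$. Along it, expectations converge under every law that is absolutely continuous with respect to $Q_\kappa$. Hence $\int\varphi\,dQ_{\kappa'}\le\alpha$ for $0<\kappa'\le\kappa$, and Step~1 gives $\int\varphi\,dQ_0\le\alpha$.

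Let $\varphi^*=\mathbb I_{\{T>q_\alpha\}}$, where $T$ is the limit in probability of $T_n$. This limit is the same under all equivalent laws, so $\int\varphi^*dQ_0=\alpha$. Define
\[
F(x)=\E(\varphi-\varphi^*)(X+x),\qquad x\in\ell_2,
\]
where $X$ has independent standard normal coordinates. Along the subsequence, $F(x(g))=\lim_n\beta_n(g)-\beta^*(g)\ge0$. Since $F$ is continuous and the $x(g)$ are dense, $F\ge0$ on $\ell_2$.

\emph{Step 3: $F$ vanishes.} For $x\in\R^k$, let $F^{(k)}(x)$ be the expectation of $\varphi-\varphi^*$ when the coordinates are independent, $N(x_l,1)$ for $l\le k$ and $N(0,1+\mu_l)$ for $l>k$. If the variances are increased only for $k<l\le k'$, the law is a mixture of shifts of $Q_\kappa$, and the expectation is nonnegative. Since $\sum_l\mu_l^2<\infty$, these laws converge in total variation as $k'\to\infty$. So $F^{(k)}\ge0$.

The average of $F^{(k)}(x)$ over independent $x_l\sim N(0,\mu_l)$ is $\int(\varphi-\varphi^*)\,dQ_0\le0$. This distribution of $x$ has full support and $F^{(k)}$ is continuous, so $F^{(k)}\equiv0$. For a fixed $x$ with finitely many nonzero coordinates, (F2) gives $F^{(k)}(x)\to F(x)$ as $k\to\infty$. By continuity, $F\equiv0$.

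Thus $\beta_n(g)\to\beta^*(g)$ along the subsequence for every smooth $g$. The initial subsequence was arbitrary, so the whole sequence converges.\qed

\end{document}
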